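# Locating vs Reaching: How Much Data the Pareto Frontier of Algorithmic Decision Systems Requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auditing a decision system means comparing it with the best available trade-offs between utility and fairness. Wilms and Heitz showed that this Pareto frontier depends on each group only through the one-dimensional density of its success probabilities. They suggested that locating the frontier should therefore be much easier than learning rules that reach it. We determine how much easier it is.

Let the success probability be $\beta$-smooth in $d$ features, let its density be $s$-smooth, and put $q=d/\beta$. The feature distribution is arbitrary and unknown. Up to factors $\varepsilon^{o(1)}$, the frontier can be located within $\varepsilon$ if and only if there are $\varepsilon^{-q/2-1/(s+2)}$ records and $\varepsilon^{-\kappa}$ observed outcomes. The exponent $\kappa$ is explicit and, for large $q$, passes through about $\sqrt q$ regimes as $s$ grows. Reaching the frontier takes $\varepsilon^{-\max\{2,(3+q)/2\}}$ outcomes, even if its location is known. Thus, with labelled data alone, locating saves less than a factor $\varepsilon^{-3/2}$ in any dimension. With additional unlabelled data it can at best halve the coefficient of the dimension in the exponent.

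## 1 Introduction

Lenders, hospitals and public agencies decide about individuals on the basis of predictions. When such a system treats groups unequally, an auditor may ask whether a less discriminatory alternative would have served the decision maker (DM) equally well [3, 4]. The answer is given by the Pareto frontier between DM utility and fairness toward the decision subjects (DS).

Wilms and Heitz [16] describe this frontier for general utilities and fairness scores. They observe that it can be computed from the densities $g(p|a)$ of the success probability $p(x)=P[Y=1|x]$ in the groups $a$. These are functions of one variable, whereas $p$ is a function of many. They argue that an auditor therefore faces a much simpler problem than a developer, and they leave the estimation of $g$ open.

The difficulty is that nobody observes a sample from $g$. A record contains features and at most one binary outcome. This leads to our research question: if $g$ is as regular as we like, how much data does it take to *locate* the frontier, and how does this compare with *reaching* it?

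### Contributions

- We determine, up to subpolynomial factors, all combinations of labelled and unlabelled data with which the frontier can be located (Theorem 3.3). The result covers every $d\ge2$ and all $\beta,s>0$, with no assumption on the feature distribution.
- We construct hard populations in which $g$ is one of two densities known in advance. One of the two can be prescribed, for example as in the synthetic population of [16].
- We give a matching estimator. It needs polynomially fewer outcomes than any method that reaches the frontier whenever $d>\beta$.
- We show that the base rate is the only linear characteristic of $g$ that can be estimated at a dimension-free rate (Corollary 3.4).

## 2 Related research

### 2.1 Optimal fair decision rules

Threshold rules are optimal under the classical parity constraints [5, 6]. The extension in [16] covers general DS utilities, for which upper-bound thresholds may be needed. Our results include these rules.

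Audibert and Tsybakov [1] give minimax rates for learning a classifier under smoothness and margin conditions. Zeng, Cheng and Dobriban [18] add a demographic parity constraint, for feature densities bounded above and below. Our exponent $(3+q)/2$ for reaching the frontier is the exponent of [1] for margin parameter one and no lower bound on the feature density. We use it as the point of comparison, and add only that it holds for the whole frontier and persists when $g$ is known.

### 2.2 Estimating the frontier

Sharma et al. [14] estimate the fairness-accuracy trade-off from about $\varepsilon^{-2}$ *soft* labels, that is, observed values of $p(x)$. Our lower bounds show what is lost when only binary outcomes are seen. Cen et al. [4] use scaling laws to test for less discriminatory alternatives. Kong and Valiant [7] show that, in linear models, attainable performance can be estimated from fewer samples than learning takes.

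Levy and van der Laan [10] and Whitehouse et al. [15] smooth a non-differentiable functional and then apply a first-order bias correction. Our estimator begins in the same way and continues to higher orders. Lee and Kennedy [8] estimate a smooth density of success probabilities from repeated trials per individual.

### 2.3 Estimating nonlinear functionals

Our lower bounds use moment matching, following Lepski, Nemirovski and Spokoiny [9] and, for unknown cell masses, Wu and Yang [17]. They use separated cells as in [1]. The expression $2+q(1-1/j)$ below occurs, for $d=1$, in the rates of [9] for even $L_j$ norms. The limit $1+q/4$ is the classical exponent for quadratic functionals. Truncated higher-order corrections follow Robins et al. [13]. To dispense with assumptions on the features, we combine barycentric spanners [2] with sample compression [11]. Inference for related frontiers under selective labels is studied in [12].

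We are not aware of earlier matching bounds for the frontier, or for the Bayes risk, that exploit smoothness of $g$ under an arbitrary unknown feature distribution.

## 3 Determining the data requirement

### 3.1 Problem statement and notation

There are finitely many groups $a$, with known shares $\pi_a>0$. In group $a$, the features $X$ have an arbitrary distribution $\mu_a$ on $[0,1]^d$, with $d\ge2$, and $P[Y=1|X=x]=p_a(x)$. We assume:

1. The function $p_a$ has $\beta$-Hölder norm at most $L$ on $[0,1]^d$.
2. The variable $p_a(X)$ has a density $g_a$ with $s$-Hölder norm at most $L$ on $[0,1]$.

The $\beta$-Hölder norm bounds all derivatives of order below $\beta$, and the Hölder constant of exponent $\beta-\lceil\beta\rceil+1$ of the highest ones. The numbers $\beta,s>0$ and $L$ are fixed and known, and $L$ exceeds a constant depending on $d$ and $\beta$. We write $q=d/\beta$.

The auditor receives $N$ independent *records* $X$ from each group. The first $n\le N$ of them carry their outcome $Y$, which we call a *label*.

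A decision rule gives acceptance probabilities $R_a(x)=P[D=1|x,a]$. As in [16], the DM has a utility matrix with $u_{11}>u_{01}$ and $u_{00}>u_{10}$, so that

$$E[U]=\sum_a\pi_a\,E\big[u_{00}+(u_{01}-u_{00})p_a+\alpha R_a\,(p_a-p^*)\big]$$

for constants $\alpha>0$ and $p^*\in(0,1)$. The fairness score $FS$, which is minimized, is any Lipschitz function of the groups' expected DS utilities. These may be unconditional or conditioned on a value of $Y$. Differences in selection or error rates are examples, as are maximin and weighted scores.

The *outcome* of a rule is the pair $(E[U],FS)$. A pair $(v,\xi)$ *$\varepsilon$-dominates* $(v',\xi')$ if $v\ge v'-\varepsilon$ and $\xi\le\xi'+\varepsilon$.

**Definition 3.1.** A set $O\subset\mathbb R^2$ *locates* the frontier within $\varepsilon$ if every attainable outcome is $\varepsilon$-dominated by a point of $O$, and every point of $O$ is $\varepsilon$-dominated by an attainable outcome. A procedure *reaches* the frontier if it also supplies, for each point of $O$, a rule whose outcome $\varepsilon$-dominates that point.

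Procedures must succeed with probability at least $2/3$ for every population satisfying the two assumptions.

### 3.2 Decision rules and their outcomes

Define

$$S_a(t)=E\,(p_a(X)-t)_+ .$$

Then $S_a(0)$ is the base rate, $S_a$ is 1-Lipschitz, and $S_a''=g_a$ on $[0,1]$. The largest DM utility is

$$U^*=\sum_a\pi_a\big[u_{00}+(u_{01}-u_{00})S_a(0)+\alpha S_a(p^*)\big].\tag{1}$$

Locating the frontier determines $U^*$ within $\varepsilon$. Conversely, the functions $S_a$ determine the frontier in a stable way.

**Lemma 3.2.** *If two families of densities bounded by $L$ satisfy $\sup_{a,\,t\in[0,1]}|S_a(t)-\tilde S_a(t)|\le\varepsilon$, then their sets of attainable outcomes are at Hausdorff distance $O(\varepsilon)$.*

*Proof.* In one group, the pairs $(E[R],E[Rp])$ form a compact convex set $Z$ with support function $E(c_0+c_1p)_+$. This equals $c_1S(-c_0/c_1)$ if $c_1>0$, and $c_0+c_1S(0)+|c_1|S(-c_0/c_1)$ if $c_1<0$. Also, $S(t)=S(0)-t$ for $t<0$ and $S(t)=0$ for $t>1$. The two sets $Z$ are therefore within $2\varepsilon$ of each other.

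Since $g\le L$, base rates lie in $[1/(2L),1-1/(2L)]$. The outcome is thus a Lipschitz function of the points of $Z$ and the base rates. ∎

### 3.3 Optimal exponents

Put

$$F_0=s+3+q,\qquad F_j=1+\Big(1+\frac sj\Big)\Big(2+q-\frac qj\Big)\quad(j=2,3,\dots),$$

$$\kappa=\max\Big\{2,\ \frac{F_0}{s+2},\ \sup_{j\ge2}\frac{F_j}{s+2}\Big\},\qquad \nu=\frac q2+\frac1{s+2}.$$

**Theorem 3.3.** *Fix the utilities, the fairness score and $\eta>0$. For all sufficiently small $\varepsilon$:*

*(a) The frontier can be located within $\varepsilon$ if $n\ge\varepsilon^{-\kappa-\eta}$ and $N\ge\varepsilon^{-\nu-\eta}$.*

*(b) It cannot be located if $n\le\varepsilon^{-\kappa+\eta}$, even if the feature distributions are revealed.*

*(c) It cannot be located if $N\le\varepsilon^{-\nu+\eta}$, even if every record is labelled.*

Part (a) is proved in Appendix A, and parts (b) and (c) in Appendix B. We outline the lower bounds here.

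Smoothness permits a change of $g$ by $h^s$ on a window of length $h$. This moves the frontier by about $\varepsilon=h^{s+2}$. We hide such a change in a subpopulation whose probabilities lie in the window and whose features are spread over many small blocks. Each block receives a fixed list of perturbations in a random arrangement, so the arrangement does not affect $g$.

Two lists that agree in $j-1$ moments can be told apart only through $j$ labels from the same block. Weak perturbations of a subpopulation of mass about $h$ give $F_j$. Strong perturbations of one of mass about $h^{s+1}$ give $F_0$. If the feature distribution is perturbed as well, the variance of $p$ can change while any fixed number of records from a block reveals nothing. This gives $\nu$.

The regimes of $\kappa$ follow from the identity

$$F_j-F_0=\frac{s\,(q+2-j-q/j)-q}{j}.$$

Let $q\ge4$. For small $s$ the largest term is $F_0$. The first order to overtake it minimizes $j+q/j$ and is therefore close to $\sqrt q$. Furthermore, $F_j$ is a concave quadratic in $1/j$, with maximum at $\frac12+\frac1q-\frac1{2s}$. As $s$ grows, the best order thus descends through every integer to $j=2$, where

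$$\kappa=1+\frac q4+\frac1{s+2}.$$

For $q\le6$, the identity shows that orders $j\ge3$ never matter. It follows that labelled data alone attain the parametric exponent $2$ exactly when $q\le(s+1)\min\{1,4/(s+2)\}$.

The construction also limits what else can be learned about $g$. The proof is in Appendix B.4.

**Corollary 3.4.** *Let $H$ be continuous and not affine on $[0,1]$. For every $s,\eta>0$ and small $\varepsilon$, estimating $\int Hg_a$ within $\varepsilon$ requires more than $\varepsilon^{-q/2+\eta}$ records.*

### 3.4 Construction of the estimated frontier

The estimator has four steps.

1. Replace $(p-t)_+$ by a smooth function that is nonlinear only on a window of length $h$.
2. Expand this function to high order around a pilot predictor.
3. Sort individuals by how well the records cover their neighbourhood. Estimate the terms of the expansion at fine resolution where coverage is good, and at coarse resolution elsewhere.
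4. Choose densities consistent with the resulting estimates of $S_a$, and compute their frontier.

The pilot needs accuracy only slightly better than $h=\varepsilon^{1/(s+2)}$. Reaching the frontier calls for accuracy about $\sqrt\varepsilon$. This difference is the source of the saving.

## 4 Illustrative example

The synthetic population of [16] has two groups of equal size, with densities $\mathrm{Beta}(4.5,5.5)$ and $\mathrm{Beta}(5,3)$, and $p^*=1/3$. Our second assumption holds for $s\le3.5$ and large $L$. Suppose that $p$ is a Lipschitz function of 16 features, so that $q=16$.

| $s$ | Largest term | Labels to locate ($\kappa$) | Records to locate ($\nu$) | Labels to reach |
|---|---|---|---|---|
| 1 | $F_0$ | 6.67 | 8.33 | 9.5 |
| 1.75 | $F_4$ | 5.63 | 8.27 | 9.5 |
| 3 | $F_3$ | 5.27 | 8.20 | 9.5 |
| 3.5 | $F_2$ | 5.18 | 8.18 | 9.5 |

*Table 1. Exponents of $1/\varepsilon$. If $p(X)$ were observed, the exponent for locating would be 2.*

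The same lower bounds apply to the *price of demographic parity*, even when the unconstrained optimum is known. Up to terms in the base rates, the best utility under parity is

$$\frac\alpha2\min_\lambda\,\big[S_0(p^*-\lambda)+S_1(p^*+\lambda)\big].$$

Indeed, every $\lambda$ gives an upper bound, and at the minimizer $\lambda^\circ$ the two threshold rules have equal selection rates. Here $0<\lambda^\circ<1/3$, because group 1 strictly stochastically dominates group 0.

Apply Appendix B to group 0 at $t=p^*-\lambda^\circ$. One hypothesis then has exactly the two Beta densities. The other changes $S_0(t)$ by an amount of order $h^{s+2}$, and changes $S_0'$ by $O(h^{s+1})$. The bracket is convex, and strongly convex near $\lambda^\circ$. Its minimum therefore moves by the change in $S_0(t)$ plus $O(h^{2s+2})$, which is still of order $h^{s+2}$. Away from $t$ the function $S_0$ is unchanged. So the unconstrained optimum has the same utility and the same disparity under both hypotheses.

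## 5 Comparative study: reaching the frontier

**Theorem 5.1.** *Let $\rho=\max\{2,(3+q)/2\}$ and $\eta>0$. For small $\varepsilon$, the frontier can be reached with $\varepsilon^{-\rho-\eta}$ labelled records, and cannot be reached with $\varepsilon^{-\rho+\eta}$ labels. For $q\ge1$ the lower bound holds even if all $\mu_a$ and $g_a$, and hence the frontier itself, are revealed.*

The proof, in Appendix C, follows the approach of [1]. For $q>1$ we have $\max\{\kappa,\nu\}<\rho$, so any smoothness of $g$ makes locating polynomially easier than reaching. The gap closes as $s\to0$.

The advantage has two limits. Without unlabelled data the exponent for locating is $\max\{\kappa,\nu\}>\rho-3/2$. With unlimited unlabelled data it is $\kappa>1+q/4$, compared with $\rho=3/2+q/2$. For $q\ge4$, both limits are approached as $s\to\infty$.

## 6 Discussion and conclusions

The expectation of [16] is correct in that an auditor can know where the frontier lies before the data suffice to reach it. But the auditor's problem is not one-dimensional. Even deciding between two known smooth densities can require a number of records exponential in $d/\beta$. The substantial saving is in observed outcomes, which makes access to unlabelled case files valuable for audits.

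Our results have limitations. They are worst-case statements and determine exponents, leaving subpolynomial factors open. The estimator uses $\beta$, $s$ and $L$, and we have not evaluated it empirically. Finally, the upper bounds exclude scores conditioned on the decision, which are not Lipschitz at vanishing selection rates. The lower bounds do not depend on the score.

## A Proof of Theorem 3.3 (sufficiency)

We work in one group and drop the index $a$. Constants depend only on the fixed parameters and on $\eta$. We write $A\lesssim A'$ for $A\le CA'\log^C(1/\varepsilon)$.

It suffices to obtain error $\lesssim\varepsilon$ from $\lesssim1$ independent subsamples, each having $n\ge\varepsilon^{-\kappa-\eta}$ labels among $N\ge\varepsilon^{-\nu-\eta}$ records. The logarithms are then absorbed by decreasing $\eta$ and replacing $\varepsilon$ by a slightly higher power. After discarding data, $n\le N$ are powers of two and at most $\varepsilon^{-C}$.

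### A.1 Weights for an arbitrary feature distribution

The *cells* of level $\ell$ are the $k_\ell=2^{\ell d}$ dyadic cubes of side $2^{-\ell}$. Put $\delta_\ell=2^{-\ell\beta}$, so that $k_\ell=\delta_\ell^{-q}$. We use only levels with $\delta_\ell\ge\varepsilon^2$.

**Lemma A.1.** *From features $X_1,\dots,X_N$ one can compute $G_\ell(x)\in\{1,2,4,\dots,N,\infty\}$ and weights $w_{\ell,r}(x)$ with the following properties. If $G_\ell(x)<\infty$, the weights vanish unless $X_r$ lies in the cell of $x$, and*

$$\sum_r|w_{\ell,r}(x)|\le C,\qquad |w_{\ell,r}(x)|\le\frac{2G_\ell(x)}N,\qquad\Big|\sum_rw_{\ell,r}(x)p(X_r)-p(x)\Big|\le C\delta_\ell .$$

*With probability $1-o(1)$, for every level $\ell$, every cell $Q$ of that level and every $0<u\le N$,*

$$\mu\{x\in Q:G_\ell(x)>u\}\lesssim\frac1u,\qquad\text{and hence}\qquad\int_{Q\cap\{G_\ell<\infty\}}G_\ell\,d\mu\lesssim1.\tag{2}$$

*Proof.* Let $v(x)\in\mathbb R^b$ list the monomials of degree below $\beta$. For each power of two $G\le N$, cut the sample into $N/G$ batches of size $G$.

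For a batch and a cell $Q$, consider the vectors $v(X_r)$ with $X_r\in Q$. Choose among them a basis of their span with maximal volume. Say that the batch *covers* $x\in Q$ if $v(x)$ is a combination of this basis with coefficients in $[-1,1]$. By Cramer's rule, the batch covers all of its own points in $Q$.

Fix a candidate set of at most $b$ indices and condition on those points. If they leave mass more than $y$ uncovered in $Q$, the other points all avoid this mass with probability at most $e^{-y(G-b)}$. There are only polynomially many index sets, batches and cells. So with probability $1-o(1)$, every batch leaves mass at most $C\log(1/\varepsilon)/G$ uncovered in every cell. For $G\le2b$ this bound is trivial.

Let $G_\ell(x)$ be the least $G$ for which at least half the batches cover $x$. Markov's inequality gives (2). Define the weights by averaging the coefficient vectors over these covering batches. The first two bounds follow. The weights reproduce polynomials of degree below $\beta$, so Taylor's theorem gives the third. ∎

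**Lemma A.2.** *From $n$ labelled records one can compute functions $\hat p,B$ with values in $[0,1]$ such that the following holds with probability $1-o(1)$. We have $|p-\hat p|\le B$ outside an exceptional set whose mass is smaller than every fixed power of $\varepsilon$, and*

$$\int_{\{B>\delta\}}B\,d\mu\lesssim\frac{\delta^{-1-q}}n\qquad(\varepsilon\le\delta\le1).\tag{3}$$

*Proof.* Apply Lemma A.1 with $N=n$. At $x$, take the finest level with $G_\ell(x)\le n\delta_\ell^2/\log^2(1/\varepsilon)$. Let $\hat p(x)$ be $\sum_rw_{\ell,r}(x)Y_r$ clipped to $[0,1]$, and let $B(x)=\min\{1,C\delta_\ell\}$. If no level qualifies, put $\hat p=0$ and $B=1$.

We have $\sum_r w_{\ell,r}^2\le C\delta_\ell^2/\log^2(1/\varepsilon)$. By Hoeffding's inequality, the error bound fails at a given $x$ with probability at most $2e^{-c\log^2(1/\varepsilon)}$. Fubini's theorem and Markov's inequality then bound the exceptional set.

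If $B(x)>\delta$, the coarsest level with $C\delta_\ell\le\delta$ does not qualify at $x$. Summing (2) over its cells gives $\mu\{B>\delta\}\lesssim\delta^{-2-q}/n$. Integration gives (3). ∎

### A.2 Smoothing and expansion

Fix $t\in[0,1]$ and let $h=\varepsilon^{1/(s+2)}$. Take a smooth kernel $K$ supported in $(0,1)$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil+1$. Choose $\sigma=\pm1$ so that the interval $I$ between $t$ and $t+\sigma h$ lies in $[0,1]$. Put

$$\phi(y)=\int K(z)\,(y-t-\sigma hz)_+\,dz .$$

Since $S''=g$, Taylor's theorem gives $|E\phi(p)-S(t)|\le Ch^{s+2}=C\varepsilon$. Moreover, $|\phi'|\le C$ and $|\phi^{(j)}|\le C_jh^{1-j}\mathbf 1_I$ for $j\ge2$.

Fix an integer $M\ge2$ with $s(2+q)/M\le\eta(s+2)$. Let $\ell_0$ be the coarsest level with $\delta_{\ell_0}\le h^{1+s/M}$. For $\ell\ge\ell_0$ put $\tau_\ell=\delta_\ell/h<1$.

Compute $\hat p$ and $B$ on one subsample, and write $e=p-\hat p$. Since $n\ge h^{-F_0-s(2+q)/M}$, inequality (3) gives

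$$\int_{\{B>\delta_{\ell_0}\}}|e|\,d\mu\lesssim h^{s+1}\delta_{\ell_0}\le\varepsilon.\tag{4}$$

Take $M$ further subsamples, called *pools*. Shuffle each, so that given its features the labelled positions form a uniformly random $n$-subset. Apply Lemma A.1 to each pool.

From now on we condition on the pilot and on the features of the pools, and assume that the conclusions of both lemmas hold. In the analysis we delete the exceptional set from the strata defined next. With probability $1-o(1)$ no later evaluation point falls in it, so this does not change the estimator.

**Strata.** Let $u$ run through $h^{-1},2h^{-1},4h^{-1},\dots$, up to the first value that is at least $h^{-s-1}$. Put $\gamma=uh^{s+1}$. Call a level $\ell\ge\ell_0$ *active* for $u$ if $\tau_\ell^2\ge\gamma$. For an active level we have $\gamma<1$ and

$$uk_\ell\le uh^{-q}\gamma^{-q/2}\le\max\{\varepsilon^{-\nu},h^{-s-1-q}\}\le N.\tag{5}$$

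The second inequality holds because a power of $u$ is largest at an endpoint of $[h^{-1},h^{-s-1}]$.

Let $E_u$ be the set where $B\le\delta_{\ell_0}$ and where $G_\ell\le uk_\ell$ for all pools and all active levels. These sets increase with $u$. The last one is $\{B\le\delta_{\ell_0}\}$, since it has no active level. Put

$$\Sigma_u=(E_u\setminus E_{u/2})\cap\{\hat p\in I\},$$

where $E_{u/2}$ is empty for the first $u$. Then

$$\mu(\Sigma_u)\lesssim1/u.\tag{6}$$

For $u=h^{-1}$ this follows from $g\le L$ and $|e|\le h$. For the other $u$ it follows from (2) and (5).

Taylor expansion now gives, up to an error $\lesssim\varepsilon$,

$$E\phi(p)\approx E\big[\phi(\hat p)+\phi'(\hat p)(Y-\hat p)\big]+\sum_{j=2}^M\frac1{j!}\sum_u\int_{\Sigma_u}\phi^{(j)}(\hat p)\,e^j\,d\mu.\tag{7}$$

On $\{B>\delta_{\ell_0}\}$ the first-order remainder is at most $C|e|$, and (4) applies. On its complement, the remainder is at most $Ch\tau_{\ell_0}^{M+1}\le Ch^{s+1}$. It vanishes there unless $p$ is within $h$ of $I$, which has probability at most $3Lh$.

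A fresh labelled sample estimates the first term of (7) with standard deviation $O(n^{-1/2})=O(\varepsilon)$.

### A.3 Truncation

Fix $j$ and $u$, and let $\ell_1\ge\ell_0$ be the first inactive level. In each pool, put $T_\ell(x)=\sum_rw_{\ell,r}(x)p(X_r)$ for active $\ell$. Set $T_{\ell_0-1}=\hat p$ and $T_{\ell_1}=p$. On $\Sigma_u$, the *pieces* $e_\ell=T_\ell-T_{\ell-1}$ satisfy

$$e=\sum_{\ell=\ell_0}^{\ell_1}e_\ell,\qquad|e_\ell|\le Ch\tau_\ell .$$

Expand $e^j$, using pool $i$ for the $i$-th factor. In each resulting tuple of levels, mark the first position that holds the finest level. Call the other $j-1$ entries the *rest*, and let $\lambda$ be the finest level in the rest. The rest is *admissible* if

$$\tau_\lambda\prod_{\ell\in\text{rest}}\tau_\ell\ge\gamma.\tag{8}$$

By (6), a tuple with an inadmissible rest contributes $\lesssim h\gamma/u=\varepsilon$. There are $\lesssim1$ tuples, so we drop these.

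An admissible rest has $\tau_\lambda^2\ge\gamma$, so all its levels are active. Given the marked position and the rest, the marked level ranges over all levels from $\lambda$, or from $\lambda+1$, up to $\ell_1$. The marked pieces therefore sum to $e$ minus some pieces of level at most $\lambda$. We are left with $\lesssim1$ integrals of two types:

$$\text{(I)}\ \int_{\Sigma_u}\phi^{(j)}(\hat p)\,e\prod_{\text{rest}}e_\ell\,d\mu,\qquad\quad\text{(II)}\ \int_{\Sigma_u}\phi^{(j)}(\hat p)\,e_{\ell'}\prod_{\text{rest}}e_\ell\,d\mu\quad(\ell'\le\lambda).$$

In both types the pieces come from distinct pools, their levels are active, and the product of their $\tau$'s is at least $\gamma$.

### A.4 Estimation and variance

For active $\ell$ put $\hat T_\ell=\sum_rw_{\ell,r}Z_r$, where $Z_r=(N/n)Y_r$ if record $r$ is labelled and $Z_r=0$ otherwise. Put $\hat T_{\ell_0-1}=\hat p$ and $\hat e_\ell=\hat T_\ell-\hat T_{\ell-1}$.

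We have $EZ_r=p(X_r)$, $\operatorname{Var}Z_r\le N/n$, and $|\operatorname{Cov}(Z_r,Z_{r'})|\le1/n$ for $r\ne r'$. So $\hat e_\ell$ is unbiased. By Lemma A.1, its covariance $\Gamma_\ell$ satisfies, on $\Sigma_u\times\Sigma_u$,

$$|\Gamma_\ell(x,x')|\le\frac Cn\Big(1+(G_\ell+G_{\ell-1})(x')\,\mathbf 1\{x,x'\text{ share a cell of level }\ell-1\}\Big).$$

The term $G_{\ell-1}$ is omitted when $\ell=\ell_0$. The definition of $E_u$ and (2) give

$$|\Gamma_\ell|\le\frac{Cuk_\ell}n,\qquad\int_{\Sigma_u}|\Gamma_\ell(x,x')|\,d\mu(x')\lesssim\frac1n.\tag{9}$$

To estimate an integral, replace each piece by its estimate. In type (I), also replace $e$ by $Y-\hat p$ and average over $n$ fresh labelled records. In type (II), average over $N$ fresh records. Both estimators are unbiased.

We claim that their variances are $\lesssim\sum_{m=1}^jV_m$, where

$$V_m=h^{2-2m}\,u^{m-2}\,n^{-m}\,(h^m\gamma)^{-q(1-1/m)} .$$

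Consider any $m$ levels whose $\tau$'s have product at least $\gamma$. The product of their $k_\ell$ is at most $(h^m\gamma)^{-q}$. Omitting one finest level removes the largest factor, so

$$\frac{h^{2-2m}}{un}\prod_{\text{the other }m-1}\frac{uk_\ell}n\le V_m.\tag{10}$$

There are three contributions to bound.

*Noise from the pools.* Take the expectation over the fresh sample, write $\hat e_\ell=e_\ell+\xi_\ell$, and expand. The functions $e$ and $e_\ell$ are $O(h)$. So a term with $m\ge1$ noise factors has second moment at most

$$Ch^{2-2m}\iint_{\Sigma_u^2}\prod|\Gamma_\ell|\,d\mu\,d\mu .$$

Use the integral bound in (9) for a finest factor, the uniform bound for the others, and then (6). The result is the left side of (10), up to logarithms.

*The fresh sample in type (I).* By (6) and (9), the expected conditional variance is

$$\lesssim\frac{h^{2-2j}}{un}\prod_{\text{rest}}\Big(h^2+\frac{uk_\ell}n\Big).$$

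Expand the product and consider a term with $m-1$ factors $uk_\ell/n$. Append $\lambda$ to its levels. By (8), inequality (10) applies.

*The fresh sample in type (II).* The expected conditional variance is

$$\lesssim\frac{h^{2-2j}}{uN}\prod_{\text{all }j\text{ pieces}}\Big(h^2+\frac{uk_\ell}n\Big).$$

In a term with $m\ge1$ factors $uk_\ell/n$, apply (5) to a finest one and then use (10). The term with $m=0$ is $h^2/(uN)\le V_1$. This proves the claim.

It remains to show that $V_m\le\varepsilon^2$. For $m=1$ we have $V_1=1/(un)\le\varepsilon^2$. For $m\ge2$, $V_m$ is a constant multiple of a power of $u$, and admissible rests occur only for $h^{-1}\le u\le h^{-s-1}$. At these two endpoints,

$$V_m=\varepsilon^2\big(h^{-F_m}/n\big)^m\qquad\text{and}\qquad V_m=\varepsilon^2h^q\big(h^{-F_0}/n\big)^m .$$

Both are at most $\varepsilon^2$, by the definition of $\kappa$.

By Minkowski's and Chebyshev's inequalities, we have estimated $S(t)$ with error $\lesssim\varepsilon$ and probability at least $3/4$. The median of $O(\log(1/\varepsilon))$ independent repetitions has this accuracy simultaneously on an $\varepsilon$-grid and in all groups, with probability at least $2/3$.

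Choose densities bounded by $L$ whose functions $S$ fit the estimates to this accuracy on the grid. The true densities are one such choice. Since every $S$ is 1-Lipschitz, Lemma 3.2 shows that the outcome set of the chosen densities locates the frontier. ∎

## B Proof of Theorem 3.3 (necessity)

We vary one group and fix the others. We construct two mixtures of populations, indexed by $\omega\in\{0,1\}$, with $U^*$ constant on each. If the two values differ by more than $2\varepsilon$ and the laws of the data are at total variation distance below $1/3$, no procedure succeeds. Constants may depend on an integer $j\ge2$.

### B.1 The populations

Fix $t\in(0,1)$ and a density $g^\circ$ with $s$-Hölder norm at most $L/2$ and $g^\circ(t)>0$. For the theorem, take $t=p^*$ and $g^\circ=1$. Fix a smooth probability density $\psi$ compactly supported in $(0,1)$.

The parameters are a small width $h$, a mass $\vartheta\le ch$, an amplitude $\delta=\tau h$ with $\tau\le1$, and a point $z_*\in(0,1)$. Put $t_0=t-hz_*$.

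Take a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,1]$. Put

$$p^\circ(x)=(1-\chi(x_2))\,x_1+\chi(x_2)\,(t_0+hx_1).$$

Its $\beta$-Hölder norm is bounded in terms of $d$ and $\beta$.

**Tiles and blocks.** Let $r\asymp\delta^{1/\beta}$, with $1/r$ an integer. Cut the $x_1$-axis into layers of width $r$. In the part of each layer with $x_2\ge3/4$, place cubes of side $r$, called *tiles*, on a grid of spacing $4r$ in the other coordinates. In odd layers, shift the grid by $2r$ in $x_2$. Distinct tiles are then at distance at least $r$.

Keep the same number $\asymp r^{1-d}$ of tiles in each layer, and group the tiles of a layer into *blocks* of $b$ tiles. There are $\asymp\delta^{-q}$ blocks.

Each tile receives a weight $f\in[1/2,3/2]$ and a shift $\theta\in[-2,2]$. Under hypothesis $\omega$, every block carries the same list of pairs $(f_i,\theta_i)_{i\le b}$, in an arrangement that is random and independent across blocks. The weights average to one.

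**Probabilities and features.** Obtain $p$ from $p^\circ$ by adding, for each tile, $\delta\theta$ times a smooth bump. The bump equals one on the tile and vanishes at distance $r/3$. If the constant in $r\asymp\delta^{1/\beta}$ is large, the added function has $\beta$-Hölder norm at most one.

The tiles have total mass $\vartheta$. Within them, draw $x_1$ from $\psi$, choose a tile of its layer with probability proportional to $f$, and draw the other coordinates uniformly in that tile. The mass $w$ of a block depends neither on $\omega$ nor on the arrangement, and $w\le C\vartheta\delta^q$.

For every arrangement, the tiles contribute to the density of $p(X)$ the function

$$\frac\vartheta h\,\Psi_\omega\Big(\frac{y-t_0}h\Big),\qquad\text{where}\quad\Psi_\omega(z)=\frac1b\sum_if_i\,\psi(z-\tau\theta_i).$$

Place the remaining mass in $\{x_2\le1/4\}$, where $p=x_1$. Under both hypotheses, give $x_1$ there the density $g^\circ$ minus the tiles' contribution for $\omega=0$, with the other coordinates uniform. This density is nonnegative if $c$ and $h$ are small. The density of $p(X)$ is then exactly $g^\circ$ for $\omega=0$. For $\omega=1$ it is

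$$g^\circ(y)+\frac\vartheta h\,(\Psi_1-\Psi_0)\Big(\frac{y-t_0}h\Big).$$

**Separation.** Suppose that the moments $b^{-1}\sum_i f_i\theta_i^m$ of the two lists first differ at $m=k\ge2$. The base rates then agree. By Taylor's theorem,

$$\Psi_1-\Psi_0=c_k\tau^k\psi^{(k)}+O(\tau^{k+1}),\qquad c_k\ne0,\tag{11}$$

and the same holds for every derivative.

The change in $g$ has $s$-Hölder norm $O(\vartheta\tau^kh^{-s-1})$. The change in $S(t)$ is

$$\vartheta h\big(c_k\tau^k\psi^{(k-2)}(z_*)+O(\tau^{k+1})\big).$$

Choose $z_*$ with $\psi^{(k-2)}(z_*)\ne0$. Let $\tau$ be small and let

$$\vartheta\tau^k=c'h^{s+1}\tag{12}$$

for a small constant $c'$. Then all the populations satisfy our assumptions, and $S(t)$ changes by an amount of order $h^{s+2}$. Also, $S'$ changes by $O(h^{s+1})$, and $S$ is unchanged outside an $O(h)$-neighbourhood of $t$.

For $t=p^*$ and $h=C\varepsilon^{1/(s+2)}$ with $C$ large, (1) shows that $U^*$ changes by more than $2\varepsilon$.

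**Phases.** Each block draws an independent phase $\varphi$, uniform on $\{(2z+\omega)\pi/j:z=1,\dots,j\}$. Put $a_i=\cos(\varphi+2\pi i/j)$ for $i\le j$. The multiset of the $a_i$ depends only on $\omega$. Averaging over equally spaced points gives the following fact.

> (∗) Every trigonometric polynomial in $\varphi$ of degree below $j$ has the same expectation under both hypotheses.

### B.2 Labels

Take $b=j$, $f_i=1$ and $\theta_i=a_i$. All populations now have the same feature distribution, so revealing it gives no information. By (∗), the moments agree below order $j$. The $j$-th moments differ by $2^{2-j}$, so $k=j$.

Condition on the features. The labels of different blocks are then independent, and labels outside the blocks have the same law under both hypotheses. In a block with $m$ labelled points, let $P_\omega$ be the law of the labels and $P^\circ$ their law under $p^\circ$. Then

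$$\frac{dP_\omega}{dP^\circ}=E_\varphi\prod_{i=1}^m\big(1+\delta\,\theta(X_i)\,\zeta_i\big),\qquad\zeta_i=\frac{Y_i-p^\circ(X_i)}{p^\circ(X_i)(1-p^\circ(X_i))}.$$

Under $P^\circ$ the $\zeta_i$ are bounded, centred and independent. By (∗), products of fewer than $j$ of them have equal coefficients under both hypotheses. Orthogonality gives

$$E^\circ\Big(\frac{dP_1}{dP^\circ}-\frac{dP_0}{dP^\circ}\Big)^2\le4\sum_{i\ge j}\binom mi(C\delta^2)^i\le C\binom mj\delta^{2j}e^{Cm\delta^2}.$$

Since $E_\varphi\theta=0$, Jensen's inequality and $\log(1+y)\ge y-y^2$ for small $|y|$ give $dP_0/dP^\circ\ge e^{-Cm\delta^2}$. So the last bound, with a larger $C$, also holds for the $\chi^2$ divergence of $P_1$ from $P_0$. It therefore holds for the Kullback–Leibler divergence.

For $m\sim\mathrm{Bin}(n,w)$, its expectation is at most $C(nw\delta^2)^je^{Cnw\delta^2}$. Summing over blocks, the total divergence is at most $C\delta^{-q}(n\vartheta\delta^{2+q})^j$ whenever $n\vartheta\delta^{2+q}\le1$. By Pinsker's inequality, the total variation distance is below $1/3$ if

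$$n\le c\,\vartheta^{-1}\delta^{-2-q(1-1/j)} .$$

We use two choices that satisfy (12).

- With $\vartheta\asymp h$ and $\tau=h^{s/j}$, the bound is $n\le ch^{-F_j}$.
- With $\vartheta\asymp h^{s+1}$ and $\tau$ a small constant, it is $n\le ch^{-F_0+q/j}$. Here $j$ may be arbitrarily large.

It remains to obtain the exponent $2$. The optimal utility at probability $p$ has a nonzero slope on at least one side of $p^*$. Take $\mu$ uniform and compare $p=x_1$ with $p=x_1+C\varepsilon\psi(x_1)$, where $\psi$ is compactly supported on that side. Both populations satisfy our assumptions. Their values of $U^*$ differ by more than $2\varepsilon$, and their divergence is $O(n\varepsilon^2)$. This proves (b). ∎

### B.3 Records

Take $b=2j$ and index the tiles of a block by $(i,\pm)$. Put

$$f_{i,\pm}=1+\tfrac12a_i,\qquad\theta_{i,\pm}=\pm1/f_{i,\pm}.$$

The moments of orders $0$ and $1$ are $1$ and $0$. The second moment is the average of $1/f$. With $y=\sqrt3-2$,

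$$\frac1{1+\frac12\cos\varphi}=\frac2{\sqrt3}\Big(1+2\sum_{m\ge1}y^m\cos m\varphi\Big).$$

The average of $1/f$ is therefore

$$\frac2{\sqrt3}\cdot\frac{1+(-1)^\omega y^j}{1-(-1)^\omega y^j},$$

which depends on $\omega$. Thus $k=2$, however large $j$ is.

On a tile, the density of a labelled record is a fixed function times

$$fp=fp^\circ\pm\delta\qquad\text{or}\qquad f(1-p)=f(1-p^\circ)\mp\delta .$$

Both are trigonometric polynomials of degree one in $\varphi$. The assignment of records to blocks has the same law under both hypotheses. Given this assignment, (∗) shows that the data have the same law unless some block contains at least $j$ records.

The total variation distance is thus at most $C\delta^{-q}(N\vartheta\delta^q)^j$. Take $\vartheta\asymp h$ and $\tau=h^{s/2}$, so that (12) holds and $\delta\asymp\sqrt\varepsilon$. The distance is below $1/3$ if

$$N\le c\,h^{-1}\delta^{-q(1-1/j)}\asymp\varepsilon^{-\nu+q/(2j)} .$$

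Taking $j$ large proves (c). ∎

### B.4 Proof of Corollary 3.4

Since $H$ is not affine, there is a short interval $[t_0,t_0+h]\subset(0,1)$ on which it is not affine. Every test function is a difference of nonnegative ones. So we can choose the density $\psi$ with $\int H(t_0+hz)\psi''(z)\,dz\ne0$.

Use the lists of B.3 with $g^\circ=1$. Keep $h$ and $\vartheta$ fixed and let $\tau\to0$. By (11), the populations satisfy our assumptions for any fixed $s$, and $\int Hg$ changes by an amount of order $\delta^2$. Take $\delta=C\sqrt\varepsilon$. The total variation distance is below $1/3$ for $N\le c\,\varepsilon^{-(q/2)(1-1/j)}$, and $j$ is arbitrary. ∎

## C Proof of Theorem 5.1

**Sufficiency.** Take $\hat p$ from Lemma A.2 and put $e=p-\hat p$. For every real $t$, the rule $\mathbf 1\{\hat p>t\}$ falls short of maximizing $E[R(p-t)]$ by at most

$$\int|p-t|\,\mathbf 1\{|p-t|\le|e|\}\,d\mu\le L\varepsilon+\int_{\{|e|>\sqrt\varepsilon\}}|e|\,d\mu\lesssim\varepsilon .$$

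The last step uses (3) and $n\ge\varepsilon^{-(3+q)/2}$. The complementary rule is equally close to minimizing $E[R(p-t)]$.

Comparing support functions, the mixtures of these rules approximate the set $Z$ of Lemma 3.2 to within $\lesssim\varepsilon$. By uniform convergence for thresholds, a fresh sample of size $\varepsilon^{-2-\eta}$ estimates $(E[R],E[Rp])$ within $\varepsilon$ for all these rules at once. The same then holds for their mixtures and for the base rate. Output all combinations of such mixtures across groups, together with their estimated outcomes. Logarithms are absorbed as in Appendix A.

**Necessity.** The exponent $2$ follows from Appendix B.2. For the other exponent, use the populations of B.2 with $j=2$, $\omega=0$, $\tau=1$, $\vartheta=ch$, $t=p^*$ and $z_*=1/2$. They all have the same $\mu$ and the same density $g^\circ$.

Each block has one tile with $p\ge p^*+h/2$ and one with $p\le p^*-h/2$. An independent fair sign decides which is which. For a given rule, let $W\in[0,1]$ be its probability of a wrong decision, conditional on a given block. Flipping the block's sign replaces $W$ by $1-W$. It changes the law of the data by a divergence of at most $Cnwh^2\le Cnh^{3+q}$.

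If $n\le ch^{-3-q}$ with $c$ small, every learned rule therefore has $EW\ge0.49$ in each block. The mass-weighted average of $W$ is then at least $0.1$ with probability at least $0.39/0.9>1/3$. On this event the rule loses at least $c''\vartheta h\asymp h^2$ in utility.

A procedure that reaches the frontier yields a rule with utility at least $U^*-3\varepsilon$, by selecting a point of $O$ whose utility is within $\varepsilon$ of the supremum. Taking $h=C\sqrt\varepsilon$ with $C$ large gives a contradiction. ∎
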